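\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asu}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gw}{w}

\begin{document}
\title{When is Group Lasso superior to Lasso?\\ Bounds over all design matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a signal supported on $s$ out of $G$ groups of size $d$, Group Lasso needs about $k+s\log(G/s)$ observations, where $k=sd$. The known guarantees for Lasso need $k\log(G/s)$. We ask whether this gap persists on every design, and show that the answer depends on the group size. If $d\ge (G/s)^{c\log\log(G/s)}$, there is a design with $O(k)$ rows on which the ordinary Lasso, which is not told the groups, attains the L1 rate of an oracle that knows the support. On a related design its squared L2 error scales as $(k/n)\log\log(G/s)$. In contrast, if $d=(G/s)^{o(1)}$ and $G/s\to\infty$, no design with $O(k)$ rows satisfies the stable null space condition for L1 minimization on group-sparse signals. The upper bounds use Ruzsa--Szemer\'edi hypergraphs, and the lower bound uses stochastic localization.
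\end{abstract}

\section{Introduction}

We observe $y=X\beta^*+\epsilon$, where $X\in\R^{n\times p}$ and the $\epsilon_i$ are independent with $\E e^{t\epsilon_i}\le e^{\sigma^2t^2/2}$ for all $t$. The $p=Gd$ coordinates are split into $G$ groups of size $d$, and $\beta^*$ is supported on at most $s$ of them. Two convex estimators compete in this setting, the Lasso \cite{tib} and the Group Lasso \cite{yl}:
\begin{align}
\hat\beta&\in\arg\min_{\beta}\ \frac1n\|y-X\beta\|_2^2+\lambda\|\beta\|_1,\label{lasso}\\
\hat\beta_{\rm GL}&\in\arg\min_{\beta}\ \frac1n\|y-X\beta\|_2^2+\lambda\sum_{g=1}^G\|\beta_g\|_2 .
\end{align}
Let $\cS$ be the family of unions of $s$ groups, and put
\[
k=sd,\qquad L=\log\frac{eG}{s}=\log\frac{ep}{k},\qquad
\rho=1+\frac{L}{\log(16d)},\qquad \bar\rho=1+\frac{L\log\log(16d)}{\log(16d)} .
\]
The letters $c,C$ denote positive absolute constants that may change from line to line.

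\paragraph{Existing work on statistical performance}
Under a restricted eigenvalue condition, Lasso has squared L2 error of order $\sigma^2kL/n$ \cite{blt}. Refining \cite{hz,lpvt}, Dedieu \cite{ded} states the bound $\sigma^2(k+sL)/n$ for Group Lasso. He concludes from the two upper bounds that Group Lasso is superior for strongly group-sparse signals. Sample sizes compare in the same way: on Gaussian designs, Lasso needs order $kL$ observations \cite{dt}, while order $k+sL$ suffices for Group Lasso \cite{em,hz}.

The lower bounds supporting this comparison restrict the design or the tuning parameter \cite{dt,lpvt,bel}. The bound $n\gtrsim kL$ of \cite{fpru} holds for every design, but it requires the recovery of all $k$-sparse vectors. On group-sparse vectors, its counting argument gives only $k+sL$ and cannot separate the two estimators. In the other direction, designs with $O(k)$ rows are known for large groups \cite{bcdh,ir}, but their decoders use the groups. A design can also help L1 minimization when some coordinates are more likely to be active than others \cite{ahpr}, but here all coordinates play the same role. To our knowledge, nothing was known for Lasso between $k+sL$ and $kL$.

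\paragraph{What this paper is about:}
We improve both ends of this range. Let $N_{\rm L}$ be the smallest number of rows of a design on which L1 minimization is stable for group-sparse signals, in the sense of Section~\ref{sec:nsp}. We prove
\begin{equation}\label{summary}
c\,k\,\frac{\sqrt\rho}{\log(e\rho)}\ \le\ N_{\rm L}\ \le\ C\,k\,\bar\rho .
\end{equation}
The benefit of the group penalty is therefore governed by the ratio $\log(G/s)/\log d$. For small groups, no design can replace the penalty. For large groups, a suitable design can.

\section{Statistical analysis}

\subsection{L2 bound on the columns}
Our upper bounds use the usual normalization. Our lower bound needs none.
\begin{asu}\label{a:col}
The columns of $X$ satisfy $\|X_j\|_2\le\sqrt n$.
\end{asu}
Under Assumption~\ref{a:col} and Gaussian noise, every estimator has worst-case L1 risk at least $c\sigma k/\sqrt n$ and squared L2 risk at least $\sigma^2k/n$, even if the active groups are known. We call these the oracle rates.

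\subsection{Null space condition}\label{sec:nsp}
\begin{asu}\label{a:nsp}
Let $\eta\in(0,1)$. Assumption~\ref{a:nsp}$(\eta)$ holds if $\|v_S\|_1\le\eta\|v_{S^c}\|_1$ for all $v\in\ker X$ and $S\in\cS$.
\end{asu}
This is the stable null space property \cite[Chapter 4]{fr}, imposed only on unions of groups. It holds whenever a restricted eigenvalue or compatibility constant is positive on the cones $\{\|v_{S^c}\|_1\le\eta^{-1}\|v_S\|_1\}$, $S\in\cS$. We define $N_{\rm L}$ as the least $n$ for which some design satisfies Assumption~\ref{a:nsp}$(1/3)$.

Failure of the assumption has a direct statistical meaning. Suppose it fails for $v$ and $S$, and multiply the columns in $S$ by $\eta$. The new kernel contains $v'=(v_S/\eta,v_{S^c})$, with $\|v'_S\|_1>\|v'_{S^c}\|_1$. No Lasso solution with $\lambda>0$ can then have the signs of $v_S$ on the support of $v_S$: subtracting a small multiple of $v'$ would lower the penalty and keep the fit. So the error at $\beta^*=tv_S$ tends to infinity with $t$, however $\lambda$ is chosen.

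\subsection{A cone condition with few observations}

\begin{theorem}\label{t:design}
For all $G,d$, $1\le s\le G$ and $n\ge Ck\bar\rho$, there is a design $X\in\R^{n\times p}$ of rank at most $Ck\bar\rho$ such that
\begin{equation}\label{compat}
\|v_S\|_1\le\frac14\|v\|_1+C\sqrt{\frac kn}\,\|Xv\|_2\qquad\text{for all }v\in\R^p,\ S\in\cS .
\end{equation}
It is a multiple of a $0/1$ matrix with at most $C\bar\rho$ ones per column, and $X_g^TX_g=nI_d$ for every group $g$. In particular, Assumptions~\ref{a:col} and \ref{a:nsp}$(1/3)$ hold.
\end{theorem}

The proof is in Appendix~\ref{app:design}. To see the idea, take $s=1$ and view rows as vertices and columns as hyperedges. Suppose each group is a matching that covers a constant fraction of the vertices, and every other hyperedge contains at most one of these vertices. Writing the signs of $\beta^*$ on the matching then gives a dual certificate for L1 minimization. A random hypergraph fails this test, since a random hyperedge falls inside a dense set with constant probability. The induced matchings of Ruzsa and Szemer\'edi \cite{rs,flnrrs} pass it. We reduce general $s$ to $s=1$ by hashing.

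\subsection{Upper bounds for coefficient estimation}

\begin{cor}\label{c:l1}
On the design of Theorem~\ref{t:design}, for every $\beta^*\in\R^p$, the Lasso with $\lambda=\sigma\sqrt{\bar\rho/n}$ satisfies
\[
\E\|\hat\beta-\beta^*\|_1\le C\sigma k\sqrt{\frac{\bar\rho}{n}}+4\min_{S\in\cS}\|\beta^*_{S^c}\|_1 .
\]
\end{cor}

The L2 error needs a different argument, because the usual restricted eigenvalue analysis brings back the factor $L$.

\begin{theorem}\label{t:l2}
Let $d\ge CL^6$ and $n\ge CkL^3$. There is a design satisfying Assumption~\ref{a:col} with the following property. Let $\delta\in(0,1/2]$ and $\lambda=C_0\sigma\sqrt{\bar\rho\log(L/\delta)/n}$, where $C_0$ is a large enough absolute constant. For every $\beta^*$ supported on $s$ groups, with probability at least $1-\delta$, every Lasso solution satisfies
\[
\|\hat\beta-\beta^*\|_2^2\le C\,\frac{\sigma^2k\,\bar\rho\,\log(L/\delta)}{n}.
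\]
\end{theorem}
The proofs are in Appendices~\ref{app:l1} and \ref{app:l2}.

\subsection{A lower bound for all designs}

\begin{theorem}\label{t:lower}
For every $\eta\in(0,1)$ there is $c_\eta>0$ such that every $X\in\R^{n\times p}$ satisfying Assumption~\ref{a:nsp}$(\eta)$ has
\[
n\ge c_\eta\,k\,\frac{\sqrt\rho}{\log(e\rho)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It studies the convex hull of the signed columns in a suitable Euclidean structure. If $n$ is close to $k$ and $L\gg\log d$, most active columns can be nearly replaced by columns from inactive groups. This is incompatible with the existence of a dual certificate for every sign pattern.

\paragraph{Discussion:}
Theorem~\ref{t:design} extends to groups of unequal sizes, with $k$ replaced by the total size $m_0$ of the $s$ largest groups, the quantity that appears in \cite{ded}. Give the columns of these $s$ groups their own rows, and apply the theorem to the other groups with $d=\lceil m_0/s\rceil$. One may also append $O(k+sL)$ Gaussian rows and rescale by a constant. This preserves \eqref{compat} and Corollary~\ref{c:l1}, and adds the group restricted eigenvalue condition \cite{em,hz}. So the assumptions under which Group Lasso is analyzed do not force it to beat Lasso in sample size or L1 error.

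Our results have limits. The designs depend on the groups, use random hashing, and have very large constants. The exponents of $\rho$ on the two sides of \eqref{summary} do not match. The factor $\log\log d$ comes only from Lemma~\ref{l:rs}, and is the one in the Ruzsa--Szemer\'edi graphs of \cite{flnrrs}. Finally, Theorem~\ref{t:lower} needs the margin $\eta<1$, which cannot be dropped in general. For $s=1$, the columns $(\cos\phi_g,\sin\phi_g)\otimes e_i$ with distinct $\phi_g\in[0,\pi)$ give exact noiseless recovery with $2d$ rows.

\paragraph{Comparison for group-sparse signals:}
Let $L\to\infty$ and $d\ge L$. On Gaussian designs, Group Lasso then attains the oracle rates with $O(k)$ observations, while Lasso needs order $kL$. Optimizing over designs gives three regimes.
\begin{itemize}
\item[(i)] If $\log d=o(L)$, then $N_{\rm L}/k\to\infty$, so no design lets Lasso match the sample size of Group Lasso. For $d=L^{O(1)}$ we get $N_{\rm L}\ge kL^{1/2-o(1)}$.
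\item[(ii)] If $\log d\gtrsim L$, then $N_{\rm L}\lesssim k\log L$, and the squared L2 error of Lasso can be brought within a factor $O(\log^2L)$ of the oracle rate. For $G=d=\sqrt p$ and $s=p^{1/4}$, order $k\log\log p$ observations replace $k\log p$.
\item[(iii)] If $\log d\gtrsim L\log L$, then $N_{\rm L}\asymp k$. Lasso can attain the oracle L1 rate, and the oracle squared L2 rate up to a factor $O(\log L)$.
\end{itemize}

\appendix

\section{Proof of Theorem \ref{t:design}}\label{app:design}

We use the following union bound several times. If each of $N$ events has probability at most $\pi$ conditionally on the preceding ones, then
\begin{equation}\label{binom}
\mathbb P(\text{at least $u$ of them occur})\le(eN\pi/u)^u\qquad\text{for all real }u\ge eN\pi .
\end{equation}
The first lemma is a hypergraph version of the construction of \cite{flnrrs}.

\begin{lemma}\label{l:rs}
Let $r\ge2$ be even, $q=\lceil e^{r/8}\rceil$ and $w=(40r)^r/80$. There are $\Phi_1,\dots,\Phi_q\in\{0,1\}^{1600w\times w}$ such that:
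\begin{itemize}
\item[(a)] every column has $20$ ones, and the columns of each $\Phi_a$ have disjoint supports;
\item[(b)] if $V_a$ is the set of non-zero rows of $\Phi_a$ and $a'\ne a$, each column of $\Phi_{a'}$ has at most one non-zero entry in $V_a$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose greedily $u_1,\dots,u_q\in\{\pm1\}^r$ with $\langle u_a,u_{a'}\rangle\le r/2$ for $a\ne a'$. This is possible because, by Hoeffding's inequality, each choice excludes at most a fraction $e^{-r/8}$ of the cube.

Index the rows by $(t,x)\in\{0,\dots,19\}\times\mathbb Z_{40r}^r$. The set
\[
Y_a=\big\{x\in\mathbb Z_{40r}^r:\ \langle x,u_a\rangle\in\{0,\dots,r/2-1\}\bmod 40r\big\}
\]
has $w$ elements. For each $x\in Y_a$, let $\Phi_a$ have a column with ones in the rows $(t,x+tu_a)$, $0\le t\le19$. Then (a) holds.

Suppose the column $x$ of $\Phi_{a'}$ meets $V_a$ at two levels $t<t'$. Then $x+tu_{a'}=x_1+tu_a$ and $x+t'u_{a'}=x_2+t'u_a$ for some $x_1,x_2\in Y_a$. Hence
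\[
\langle x_1-x_2,u_a\rangle\equiv(t'-t)\big(r-\langle u_a,u_{a'}\rangle\big)\pmod{40r}.
\]
The left side is congruent to an integer in $(-r/2,r/2)$, and the right side is an integer in $[r/2,38r]$. This is impossible, so (b) holds.
\end{proof}

\paragraph{Parameters.}
The conclusions of Theorem~\ref{t:design} survive the deletion of columns. At the cost of absolute constants, we may therefore assume $d\ge3200^{160}$. Let $r\ge80$ be the largest even integer with $(40r)^{2r}\le d$, so that $r\ge c\log d/\log\log d$. Take $q,w$ from Lemma~\ref{l:rs} and set
\begin{equation}\label{params}
P=\lceil d/w\rceil,\qquad D=40\Big\lceil2+\frac{L}{\log(eq)}\Big\rceil,\qquad \Delta=20D .
\end{equation}
Then $P\ge\sqrt d\ge q$, $Pw\le2d$ and $D\le C\bar\rho$. Pad each group to size $Pw$ and cut it into $P$ \emph{cells} of $w$ coordinates.

For each $l\in[D]$ we give each cell $z$ an address $b_l(z)\in[300sP]$ and a label $a_l(z)\in[q]$. We say that $z$ \emph{visits} the $D$ \emph{buckets} $(l,b_l(z))$ and the $D$ \emph{slots} $(l,b_l(z),a_l(z))$. Part (a) of the next lemma is the model-based expansion of \cite{ir}.

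\begin{lemma}\label{l:hash}
The addresses and labels can be chosen so that each $b_l$ is injective on every group, and:
\begin{itemize}
\item[(a)] every set $U$ of cells contained in $s$ groups visits at least $\frac{19}{20}D|U|$ buckets;
\item[(b)] every set $U$ of at most $2sP$ cells visits at least $\frac{19}{20}D|U|$ slots.
\end{itemize}
\end{lemma}
\begin{proof}
Take uniform labels, and a uniform injection for each group and each $l$, all independent. Fix $U$ with $|U|=t$ and reveal its $Dt$ visits in turn. Each repeats an earlier bucket with conditional probability at most $t/(299sP)$, and an earlier slot with conditional probability at most $t/(299sPq)$. By \eqref{binom}, $U$ violates the claim with probability at most $e^{-\psi Dt/20}$, where
\[
\psi=\log(esP/t)\ \text{ in case (a)},\qquad \psi=\log(2esPq/t)\ \text{ in case (b)}.
\]
In both cases $\psi\ge1$.

The number of relevant sets $U$ of size $t$ is at most $\exp\{t\psi(1+L/\log(eq))\}$. In case (b), and in case (a) with $t\le s$, this follows from $\binom{GP}t\le\exp\{tL+t\log(sP/t)\}$ and $\psi\ge\log(eq)$. In case (a) with $t>s$, it follows from $\binom Gs\binom{sP}t\le e^{sL+t\psi}$ and $t\psi\ge s\log(eP)\ge s\log(eq)$, since $t\psi$ increases on $[s,sP]$.

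As $D/20\ge3+L/\log(eq)$, the total failure probability is at most $2\sum_{t\ge1}e^{-2t}<1$.
\end{proof}

\paragraph{The design.}
For a vector $v$ and a slot $o$, let $f_o\in\R^w$ be the sum of $v_z$ over the cells $z$ visiting $o$. Let $M$ have one block of $1600w$ rows per bucket, defined by
\[
(Mv)_{(l,b)}=\sum_{a=1}^q\Phi_a f_{(l,b,a)} .
\]
This is a $0/1$ matrix with $\Delta$ ones per column and at most $Ck\bar\rho$ rows. Columns of the same group have disjoint supports. Let $X=\sqrt{n/\Delta}\,M$, completed with zero rows.

\paragraph{Proof of \eqref{compat}.}
We adapt the sorting argument of \cite{bgiks}. Give each cell $z$, and each of its visits, the weight $\|v_z\|_1$. Let $U_0$ be the $sP$ cells of $S$. Sort the other cells by decreasing weight and cut them into consecutive sets $U_1,U_2,\dots$ of size $sP$, the last possibly smaller.

Let each bucket visited by $U_0$ be \emph{owned} by its heaviest visitor from $U_0$, breaking ties by a fixed order. By Lemma~\ref{l:hash}(a), for every $t$ the $t$ heaviest cells of $U_0$ make at most $Dt/20$ visits to buckets they do not own. Let $O$ consist of the owner's slot in each owned bucket, and let $z(o)$ be the owner. Summation by parts gives
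\begin{equation}\label{owned}
\sum_{o\in O}\|v_{z(o)}\|_1\ge\tfrac{19}{20}D\|v_S\|_1 .
\end{equation}

For $o\in O$, let $\alpha_o$ be the total weight of its visitors from $U_0\cup U_1$, excluding the heaviest. Let $\gamma_o$ be the total weight of its visitors from $U_2,U_3,\dots$. Then
\begin{equation}\label{slot}
\|v_{z(o)}\|_1\le\|f_o\|_1+\alpha_o+\gamma_o .
\end{equation}
Indeed, if $z(o)$ is the excluded visitor this is the triangle inequality, and otherwise $\|v_{z(o)}\|_1\le\alpha_o$.

By Lemma~\ref{l:hash}(b) and summation by parts, $\sum_o\alpha_o\le\frac D{20}\|v\|_1$. For $i\ge2$, Lemma~\ref{l:hash}(b) applied to $U_0\cup U_i$ shows that $U_i$ makes at most $DsP/10$ visits to $O$. Each has weight at most the average weight in $U_{i-1}$. Hence $\sum_o\gamma_o\le\frac D{10}\|v\|_1$.

For $o=(l,b,a)\in O$, Lemma~\ref{l:rs} gives
\[
20\|f_o\|_1\le\big\|\big((Mv)_{(l,b)}\big)_{V_a}\big\|_1+\sum_{a'\ne a}\|f_{(l,b,a')}\|_1 .
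\]
Each bucket contains at most one slot of $O$. So the rows involved are distinct, and there are at most $20w\cdot DsP\le2\Delta k$ of them. The sum of $\|f_o\|_1$ over all slots is at most $D\|v\|_1$. By Cauchy--Schwarz,
\[
\sum_{o\in O}\|f_o\|_1\le\frac{\sqrt{2\Delta k}}{20}\|Mv\|_2+\frac D{20}\|v\|_1=D\sqrt{\frac{2k}n}\|Xv\|_2+\frac D{20}\|v\|_1 .
\]
With \eqref{owned} and \eqref{slot}, this yields $\frac{19}{20}\|v_S\|_1\le\sqrt{2k/n}\,\|Xv\|_2+\frac15\|v\|_1$, which implies \eqref{compat}.\qed

\section{Proof of Corollary \ref{c:l1}}\label{app:l1}

Let $v=\hat\beta-\beta^*$ and $x=\|Xv\|_2/\sqrt n$. Let $Z$ be the norm of the projection of $\epsilon/\sqrt n$ on the column space of $X$. The rank bound gives $\E Z^2\le C\sigma^2k\bar\rho/n=C\lambda^2k$. For $S\in\cS$, optimality of $\hat\beta$ in \eqref{lasso} and then \eqref{compat} give
\[
x^2\le2Zx+\lambda\big(2\|v_S\|_1-\|v\|_1+2\|\beta^*_{S^c}\|_1\big)
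\le2(Z+C\lambda\sqrt k)x-\tfrac\lambda2\|v\|_1+2\lambda\|\beta^*_{S^c}\|_1 .
\]
Hence $\|v\|_1\le\frac2\lambda(Z+C\lambda\sqrt k)^2+4\|\beta^*_{S^c}\|_1$, and we take expectations.\qed

\section{Proof of Theorem \ref{t:l2}}\label{app:l2}

We use a standard consequence of the restricted isometry property \cite[Theorems 6.13 and 9.2]{fr}. There are an absolute constant $C_2\ge1$ and a matrix $\Gamma$, with $p$ unit columns and at most $CkL$ rows, such that for all $u\in\R^p$ and $|I|\le k$,
\begin{equation}\label{rip}
\|\Gamma u_I\|_2\le2\|u_I\|_2,\qquad \|u\|_2\le C_2\big(\|\Gamma u\|_2+\|u_{I^c}\|_1/\sqrt k\big).
\end{equation}
Put $\theta=L^{-1/2}$ and $\kappa=(24C_2L)^{-2}$. We keep the parameters \eqref{params}, but do not pad the groups, so the last cell of a group may be shorter. The assumption on $d$ gives $r\ge80$ and $P\ge\sqrt d\ge8L/\kappa$.

\paragraph{The design.}
By \eqref{binom} and $q\ge e^{10}$, a random word of $[q]^D$ agrees with a given word in at least $D/20$ positions with probability at most $(20e/q)^{D/20}\le(eq)^{-D/40}\le e^{-L}$. A greedy choice therefore gives $Q\ge G/s$ words that pairwise agree in at most $D/20$ positions. For each such word $a=(a_1,\dots,a_D)$, let $\Psi_a$ be the vertical stack of $\Phi_{a_1},\dots,\Phi_{a_D}$, divided by $\sqrt\Delta$. Its columns are orthonormal with disjoint supports. For another word $a'$, each column of $\Psi_{a'}$ has at most $D+20\cdot D/20=\Delta/10$ non-zero entries in the non-zero rows of $\Psi_a$.

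Throw all cells independently into $\lceil30sP/\kappa\rceil$ buckets. By \eqref{binom}, the cells of a fixed $S\in\cS$ produce at least $\kappa sP/4$ repeats with probability at most $(4e/30)^{\kappa sP/4}\le e^{-2sL}$. Since $|\cS|\le e^{sL}$, we can fix an outcome in which, for every $S$, at most $\kappa sP/2$ cells of $S$ share a bucket with another cell of $S$. Split the buckets so that each contains at most $Q$ cells. This adds at most $sP$ buckets.

Give each bucket its own block of rows, and give its cells distinct matrices $\Psi_a$, dropping columns for short cells. This defines a matrix $A_1$ with unit columns and $n_1\le CkL^3$ rows. Let $A$ be the stack of $A_1$ and $\theta\Gamma$, and let $X=\sqrt{n/2}\,A$, completed with zero rows. Assumption~\ref{a:col} holds.

\paragraph{The noise.}
Let $z_1,z_2$ be the parts of $\sqrt{2/n}\,\epsilon$ in the rows of $A_1$ and of $\Gamma$. Put $\tau=\sigma\sqrt{2/n}$ and $\zeta=\theta\Gamma^Tz_2$. Let $\bar z$ be $z_1$ with entries clipped at $\pm\lambda/(8\sqrt\Delta)$, and let $\bar\zeta$ be $\zeta$ clipped at $\pm\lambda/8$. Integrating the sub-Gaussian tails gives
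\[
\E\|z_1-\bar z\|_2^2\le4n_1\tau^2e^{-\lambda^2/(128\Delta\tau^2)},\qquad
\E\|\zeta-\bar\zeta\|_2^2\le4p\tau^2e^{-L\lambda^2/(128\tau^2)} .
\]
Since $p\le ke^L$ and $\Delta\le C\bar\rho$, both are at most $\delta\kappa k\lambda^2/2$ when $C_0$ is large. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{event}
\|z_1-\bar z\|_2\le\lambda\sqrt{\kappa k},\qquad\|\zeta-\bar\zeta\|_2\le\lambda\sqrt{\kappa k}.
\end{equation}
We work on this event.

\paragraph{An approximate solution.}
Let $S\in\cS$ contain the support of $\beta^*$. Let $I\subset S$ be the union of the cells of $S$ that share their bucket with no other cell of $S$. Then $|S\setminus I|\le\kappa k$, and the columns of $A_1$ in $I$ are orthonormal.

The vector $g=A_1^T\bar z+\bar\zeta$ satisfies $\|g\|_\infty\le\lambda/4$. Define $v^0$, supported on $I$, by letting $\beta^*_j+v^0_j$ be the soft thresholding of $\beta^*_j+g_j$ at level $\lambda$. Then $\|v^0\|_\infty\le5\lambda/4$. Define $\xi$ by $\lambda\xi=g-A_1^TA_1v^0$. For $j\in I$, $\xi_j$ is a subgradient of $|\cdot|$ at $\beta_j^*+v^0_j$. For $j\notin I$, the bucket of $j$ contains at most one cell of $I$, and that cell has a different word. Hence $|\xi_j|\le\frac14+\frac1{10}\cdot\frac54\le\frac12$.

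\paragraph{Comparison with the Lasso.}
Let $u=\hat\beta-\beta^*-v^0$. The optimality condition for \eqref{lasso} reads $A_1^Tz_1+\zeta-A^TA(u+v^0)=\lambda\hat\xi$, with $\hat\xi\in\partial\|\hat\beta\|_1$. Therefore
\begin{equation}\label{kkt}
A^TAu+\lambda(\hat\xi-\xi)=A^Tf+\zeta-\bar\zeta,\qquad f=(z_1-\bar z,\,-\theta\Gamma v^0).
\end{equation}
By \eqref{rip} and \eqref{event}, $\|f\|_2\le4\theta\lambda\sqrt k$. The product $(\hat\xi_j-\xi_j)u_j$ is non-negative on $I$, at least $|u_j|/2$ on $S^c$, and at least $-3|u_j|/2$ on $S\setminus I$. Thus
\[
\langle\hat\xi-\xi,u\rangle\ge\tfrac12\|u_{I^c}\|_1-2\sqrt{\kappa k}\,\|u\|_2 .
\]
Take the inner product of \eqref{kkt} with $u$, and write $x=\|u\|_2/(\lambda\sqrt k)$. We obtain
\[
\|Au\|_2^2+\lambda\|u_{I^c}\|_1\le\|f\|_2^2+6\lambda\sqrt{\kappa k}\,\|u\|_2\le\theta^2\lambda^2k\Big(16+\frac{x}{4C_2}\Big).
\]
Since $\|\Gamma u\|_2\le\|Au\|_2/\theta$, the second inequality in \eqref{rip} gives $x\le2C_2(16+x/(4C_2))$, that is, $x\le64C_2$. Hence $\|\hat\beta-\beta^*\|_2\le(64C_2+\frac54)\lambda\sqrt k$.\qed

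\section{Proof of Theorem \ref{t:lower}}\label{app:lower}

Let $B_2$ be the Euclidean unit ball. For bounded $T\subset\R^n$, let $\gw(T)=\E\sup_{x\in T}\langle x,g\rangle$ with $g$ standard Gaussian. Let $\cN(T,r)$ be the least number of balls of radius $r$, centered in $T$, that cover $T$. Sudakov's inequality states that $\log\cN(T,r)\le C\gw(T)^2/r^2$.

The next lemma is a variant of Pisier's regular $M$-position \cite{pis}. We prove it because we need its logarithms exactly. The position is Bobkov's \cite{bob}, and the comparison of localization martingales with Gaussians follows ideas of \cite{el,bk}.

\begin{lemma}\label{l:pos}
Every symmetric convex body in $\R^n$ has an invertible linear image $\cB$, with polar $\cK$, such that for all $r>0$ and $0<h\le n$, writing $\ell=\log(en/h)$,
\begin{gather}
\gw(\cK\cap rB_2)\le C\big(\sqrt\ell+r\sqrt h\big),\qquad \gw(\cB\cap rB_2)\le C\big(n\sqrt\ell+r\sqrt h\big),\label{widths}\\
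\log\cN\big(\cB,\,n\sqrt{\ell/h}\big)\le C_1h ,\label{cover}
\end{gather}
where $C_1\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
\emph{Position.} Let $\cB_0\subset R_0B_2$ be the given body. Maximize $(\det Q)^{1/4}\int_{\cB_0}e^{-x^TQx/2}dx$ over $Q\succ0$. If $Q$ has eigenvalues $q_i$, this function is at most $\prod_i\min(2R_0q_i^{1/4},\sqrt{2\pi}\,q_i^{-1/4})$, so the maximum is attained. Put $\cB=Q^{1/2}\cB_0$. The first-order condition says that the standard Gaussian conditioned on $\cB$ has covariance $I/2$.

\emph{Localization.} Stochastic localization \cite{eld,lv} provides a Brownian motion $W$ and adapted probability measures $\nu_t$ on $\cB$, with densities proportional to $\exp(\langle\theta_t,x\rangle-(1+t)\|x\|_2^2/2)$ and $\theta_0=0$. Their means $m_t$ and covariances $\Sigma_t$ satisfy
\[
d\theta_t=dW_t+m_t\,dt,\qquad dm_t=\Sigma_t\,dW_t,\qquad d\Sigma_t=\sum_iH_{i,t}\,dW_{i,t}-\Sigma_t^2\,dt .
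\]
Here $H_{i,t}=\E_{\nu_t}[\bar x_i\bar x\bar x^T]$ and $\bar x=x-m_t$.

By the Brascamp--Lieb inequality, $\operatorname{Var}_{\nu_t}\varphi\le\E_{\nu_t}\|\nabla\varphi\|_2^2$ for smooth $\varphi$. In particular $\Sigma_t\preceq I$. For a unit vector $u$ and $F=\E_{\nu_t}[\langle\bar x,u\rangle\bar x\bar x^T]$, we also get
\[
\|F\|_F^2=\E_{\nu_t}[\langle\bar x,u\rangle\,\bar x^TF\bar x]\le\big(\operatorname{Var}_{\nu_t}\bar x^TF\bar x\big)^{1/2}\le2\|F\|_F .
\]
As $\|F\|_F^2=u^T\sum_iH_{i,t}^2u$, this shows $\sum_iH_{i,t}^2\preceq4I$.

Let $M_t=\int_0^t\sum_iH_i\,dW_i$. The second derivative of $\tr\exp$ at $M$ in a direction $H$ is at most $\tr(e^MH^2)$. So It\^o's formula gives $\E\tr e^{\pm aM_t}\le ne^{2a^2t}$. Write $M_t=M_t'+M_t''$, where $M_t'$ is obtained by clipping the eigenvalues at $\pm1/8$. Take $a=16\ell$ and $t\le t_0=1/(512\ell)$. Since $x_+^2\le a^{-2}e^{ax}$,
\begin{equation}\label{outliers}
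\E\|M_t''\|_F^2\le2na^{-2}e^{-a/8+2a^2t_0}=2na^{-2}e^{-\ell}\le h .
\end{equation}

\emph{Two martingales.} Let $\zeta_t=\theta_t-(1+t)m_t$, so that $d\zeta_t=(I-(1+t)\Sigma_t)\,dW_t$. Since $\Sigma_t=I/2+M_t-\int_0^t\Sigma^2$, both $Y=m_{t_0}$ and $Y=\zeta_{t_0}$ have the form
\[
Y=\tfrac12W_{t_0}+\int_0^{t_0}E_t\,dW_t\pm\int_0^{t_0}M_t''\,dW_t,
\]
with $E_t$ symmetric, adapted, and $\|E_t\|_{\rm op}\le\frac18+2t_0\le\frac14$.

Let $T\subset rB_2$ be symmetric and let $\phi(y)=\sup_{x\in T}\langle x,y\rangle$. Take an independent Brownian motion $W'$. Adding $\int_0^{t_0}(I/16-E_t^2)^{1/2}dW'_t$ to $\int_0^{t_0}E_t\,dW_t$ produces a $N(0,t_0I/16)$ vector, and the added term has mean zero given $W$. By Jensen's inequality, $\E\phi(\int_0^{t_0}E_t\,dW_t)\le\frac14\sqrt{t_0}\gw(T)$. Together with \eqref{outliers}, this gives
\begin{equation}\label{compare}
\tfrac14\sqrt{t_0}\,\gw(T)\le\E\phi(Y)+r\sqrt{t_0h}.
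\end{equation}
For $T=\cK\cap rB_2$, take $Y=m_{t_0}\in\cB$. Then $\phi(Y)\le1$, and the first bound in \eqref{widths} follows.

For $T=\cB\cap rB_2$, take $Y=\zeta_{t_0}$. Let $f$ be the density of $\nu_t$. For $y\in\cB$ and $0\le u<1$, convexity of $\cB$ gives $(1-u)^n\int_\cB f(x+u(y-x))\,dx\le1$. Differentiating at $u=0$,
\[
\langle\zeta_t,y-m_t\rangle+(1+t)\tr\Sigma_t\le n .
\]
So $\phi(\zeta_{t_0})\le n+\langle\zeta_{t_0},m_{t_0}\rangle$. By It\^o's isometry the last term has mean at most $t_0n$. Now \eqref{compare} gives the second bound in \eqref{widths}.

\emph{Covering.} For $y\in\cB$ we have $\cB\cap(y+2rB_2)\subset y+2(\cB\cap rB_2)$. By Sudakov's inequality,
\[
\log\cN(\cB,r)\le\log\cN(\cB,2r)+C\gw(\cB\cap rB_2)^2/r^2 .
\]
Apply this with $r=2^jn\sqrt{\ell/h}$ for $j\ge0$, using \eqref{widths} with $2^{-j}h$ in place of $h$. The increments sum to at most $C\sum_{j\ge0}\big((1+j)4^{-j}+2^{-j}\big)h$, which proves \eqref{cover}.
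\end{proof}

\paragraph{Setup.}
Put $\alpha=1-\eta$. Assumption~\ref{a:nsp} depends only on $\ker X$. So we may assume that $X$ has rank $n$, and we may multiply it on the left by any invertible matrix. Each $X_S$ is injective, so $\mu=n/k\ge1$. This settles the case $G=s$, and we assume $G>s$.

Let $\cK$ be the convex hull of the vectors $\pm X_j$. Its polar is $\cB=\{y:\|X^Ty\|_\infty\le1\}$. We put these bodies in the position of Lemma~\ref{l:pos}. Then $\|X_j\|_2^2\le2$, because $\langle X_j,\cdot\rangle$ is bounded by $1$ on $\cB$ and has variance $\|X_j\|_2^2/2$ under $\nu_0$.

For $S\in\cS$ and $\omega\in\{\pm1\}^S$, there is a \emph{certificate} $y_\omega\in\cB$ with
\begin{equation}\label{cert}
X_S^Ty_\omega=\omega,\qquad\|X_{S^c}^Ty_\omega\|_\infty\le\eta .
\end{equation}
Indeed, $v_{S^c}\mapsto-\langle\omega,v_S\rangle$ is a well-defined functional of norm at most $\eta$ on $\{v_{S^c}:v\in\ker X\}\subset\ell_1$. By Hahn--Banach it is given by a vector $z$ with $\|z\|_\infty\le\eta$. Then $(\omega,z)$ is orthogonal to $\ker X$, so it lies in the row space.

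By \eqref{cert}, columns from different groups are $\alpha$-separated in the norm with unit ball $\cK$. A volume comparison gives $G\le(3/\alpha)^n$. This proves the theorem when $\alpha^2k<16$, so we assume $\alpha^2k\ge16$. Set
\[
h=\frac{\alpha^2k}{16C_1},\qquad R=n\sqrt{\frac{\log(en/h)}{h}},\qquad \tau=\frac{\alpha\sqrt k}{8R},\qquad \alpha'=\frac\alpha{32}.
\]

A \emph{slice} is a vector $x\in\R^p$ obtained by choosing $s$ groups and an index $i\in[d]$, and placing $\pm1$ at the $i$-th coordinate of each chosen group. Let $S(x)\in\cS$ be the union of these groups. Call $x$ \emph{replaceable} if there is a slice $x'$ with
\[
\|X(x-x')\|_2\le\tau\sqrt s\qquad\text{and}\qquad\|x'_{S(x)}\|_1\le\alpha's .
\]
Let $\pi$ be the probability that a uniformly random slice is not replaceable.

\paragraph{Step 1: $\pi>\alpha'$.}
Suppose not. Then some $S\in\cS$ has at most a fraction $\alpha'$ of non-replaceable slices. For each slice $x$ of $S$, choose a replacement $x'$ if one exists, and put $x'=x$ otherwise. We can do this so that $(-x)'=-x'$.

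Let $\omega$ be uniform on $\{\pm1\}^S$. It is a sum of $d$ independent symmetric slices $x_1,\dots,x_d$. Put $b=\sum_ix_i'$. The vectors $X(x_i-x_i')$ are independent and centered, so
\[
\|b\|_1\le k,\qquad\E\|b_S\|_1\le2\alpha'k,\qquad\E\|X(\omega-b)\|_2^2\le\tau^2k .
\]
By Markov's inequality, the set $\Omega$ of those $\omega$ with $\|b_S\|_1\le8\alpha'k$ and $\|X(\omega-b)\|_2\le2\tau\sqrt k$ has probability at least $1/2$.

By \eqref{cover}, $\Omega$ splits into at most $e^{\alpha^2k/16}$ classes such that $\|y_\omega-y_{\omega'}\|_2\le2R$ within each class. Let $d_H$ be the Hamming distance. For $\omega,\omega'$ in the same class, \eqref{cert} gives
\begin{align*}
2d_H(\omega,\omega')=\langle X\omega,y_\omega-y_{\omega'}\rangle
&\le2\|b_S\|_1+2\eta\|b_{S^c}\|_1+2R\|X(\omega-b)\|_2\\
&\le16\alpha'k+2\eta k+4R\tau\sqrt k=(2-\alpha)k .
\end{align*}
So each class $\mathcal C$ is at Hamming distance at least $\alpha k/2$ from $-\mathcal C$. On one of these two equally likely sets, the function $d_H(\cdot,\mathcal C)$ deviates from its mean by at least $\alpha k/4$, in a fixed direction. The bounded differences inequality gives $\mathbb P(\mathcal C)\le e^{-\alpha^2k/8}$. Hence $1/2\le e^{-\alpha^2k/16}\le1/e$, a contradiction.

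\paragraph{Step 2: an upper bound on $\pi$.}
Let $T=s\cK\cap2\sqrt{s/\alpha'}\,B_2$. A uniform slice satisfies $Xx\in s\cK$ and $\E\|Xx\|_2^2\le2s$, so $\mathbb P(Xx\notin T)\le\alpha'/2$. The first bound in \eqref{widths}, with $s$ in place of $h$, gives $\gw(T)\le C_\eta s\sqrt{\log(en/s)}$. Here and below, $C_\eta$ depends only on $\eta$. By Sudakov's inequality, $T$ is covered by $N$ sets of diameter at most $\tau\sqrt s$, where
\[
\log N\le C_\eta\,s\,\tau^{-2}\log(e\mu d).
\]
Suppose one of these sets contains $Xx_0$ for a non-replaceable slice $x_0$. Then every slice mapped into it shares more than $\alpha's$ groups with $x_0$. A uniform slice does so with probability at most $2^s(s/G)^{\alpha's}$. Therefore
\[
\pi\le\alpha'/2+N\,2^s(s/G)^{\alpha's}.
\]

\paragraph{Conclusion.}
The two steps give $\alpha's\log(G/s)\le\log N+s\log2+\log(2/\alpha')$. Since $\tau^{-2}\le C_\eta\mu^2\log(e\mu)$,
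\[
L\le C_\eta\,\mu^2\log(e\mu)\log(e\mu d)\le C_\eta\,\mu^2\log^2(e\mu)\log(16d).
\]
Thus $\rho\le C_\eta\mu^2\log^2(e\mu)$, which implies $n/k=\mu\ge c_\eta\sqrt\rho/\log(e\rho)$.\qed

\end{document}
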